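# A Next-Token Prediction Approach to Off-Policy Evaluation for Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) in Partially Observable Markov Decision Processes in which the behavior policy acts on the hidden state and the evaluation policy may use the whole observed history. Nair and Jiang (2021) identify the value by using entire histories and futures as proxies, but their formulas have exponential size. Under quantitative versions of their rank conditions, we reduce the problem to next-token prediction on the logged data. Given any sequence model whose excess log-loss is below a threshold that does not depend on $\varepsilon$, we estimate the normalized value to accuracy $\varepsilon$ from $\tilde O(H^2/\varepsilon^2)$ trajectories of horizon $H$. The model may be misspecified, and the bound depends neither on its complexity nor on the number of observations. If the total excess loss is $L$, the running time at fixed accuracy and conditioning is $\exp(\tilde O(1+\sqrt{HL}))$, and it becomes fully polynomial just below $L=1/H$. We prove that $\exp(\Omega(\sqrt{HL}))$ time is necessary. We also prove that, without a predictor, no moment-based method runs in polynomial time, even for tabular models.

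## 1 Introduction

In *off-policy evaluation* (OPE), trajectories recorded under a *behavior policy* are used to estimate how well a different *evaluation policy* would perform. The recorded decisions often rest on information that the record omits. A physician, for instance, reacts to aspects of a patient's condition that never reach the chart. Tennenholtz et al. (2020) model this as a Partially Observable Markov Decision Process (POMDP) whose behavior policy sees the hidden state, and they identify the value from one-step proxies of that state.

Nair and Jiang (2021) weaken the required rank conditions by taking the entire history and the entire future as proxies. Their moment matrices, however, have a column for every history and a row for every future, and their formulas sum over all trajectories. This leaves open whether the weaker conditions allow evaluation with a reasonable amount of data and computation, especially when each observation is as rich as a clinical note.

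The usual tool for long, rich sequences is a next-token predictor. Running the evaluation policy inside such a model gives the wrong answer even when the model is perfect, because the model treats each action as evidence about the hidden state (Ortega et al., 2021). We show that a predictor nevertheless supplies everything that the spectral approach lacks.

- **Polynomial time and data.** Given a sufficiently accurate predictor, we evaluate any history-dependent policy in polynomial time. The proxies may have any length and the observation space may have any size. To our knowledge, this is the first such guarantee for confounded POMDPs.
- **No realizability.** The predictor is a black box. It need not be a POMDP or have low rank. Once its loss is below a fixed threshold, its remaining error affects only the running time, and the estimate converges at rate $n^{-1/2}$.
- **A nearly tight price for prediction error.** With total excess log-loss $L$, the logarithm of the required running time is of order $\sqrt{HL}$, up to polylogarithmic factors. The boundary of polynomial time is therefore $L=H^{-1+o(1)}$.
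- **The predictor is needed.** Without it, methods that use the data only through estimated expectations need superpolynomial resources, even in tabular models.

The estimator has three stages. The predictor first compresses histories and futures into short codes that preserve rank. A spectral step on the codes then removes the confounding. Finally, a series of corrections, computed with signed particles, removes the bias of the predictor.

## 2 Related Work

**OPE with unobserved confounding.** Shi et al. (2022), Bennett and Kallus (2021) and Miao et al. (2022) extend proxy methods to large observation spaces. They estimate bridge functions from conditional moment equations, and their guarantees require function classes that contain or approximate those functions. Kuang et al. (2025) give finite-sample bounds for tabular models. For fully history-dependent policies, their bound is exponential in the horizon.

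**OPE in unconfounded POMDPs.** Uehara et al. (2023) and Zhang and Jiang (2024) use long histories and futures when the behavior policy depends only on observables. Our coverage assumption is the belief coverage of Zhang and Jiang. The closest result is that of Zhang and Jiang (2025), who evaluate history-dependent policies with polynomially many samples. They assume no confounding and maximize likelihood over a class $\mathcal M$ of POMDPs containing the truth, with error proportional to $\sqrt{\log|\mathcal M|/n}$. They also show that the evaluation policy must be queried on histories outside the data. We query it on spliced histories, an idea used for MDPs by Fonteneau et al. (2013). Behavior policies with memory can make OPE exponentially hard (Jajoo, 2026; Luo et al., 2026), and we do not treat them.

**Identification and spectral learning.** Our identification formulas are of two known kinds: matrix inversion (Miao et al., 2018) and eigendecomposition (Kuroki and Pearl, 2014; Anandkumar et al., 2012; Azizzadenesheli et al., 2016). Guo et al. (2025) compare the two. The stability of observable operators is due to Hsu et al. (2012) and, with actions, appears in Liu et al. (2022).

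Kakade et al. (2023) and Liu and Moitra (2025) learn hidden Markov models from conditional queries to the true distribution. Our codes are related to their likelihood-ratio sketches and to the weighted pseudoinverse of Zhang and Jiang (2024), but they need only a predictor that is accurate on average. Our bias correction follows the idea of higher-order influence functions (Robins et al., 2008). Our particle method is a signed form of splitting (Aldous and Vazirani, 1994).

## 3 Preliminaries

**POMDPs.** The hidden states, observations, actions and rewards lie in finite sets $\mathcal U,\mathcal Z,\mathcal A,\mathcal R$, and $d=|\mathcal U|$. At each step $h=1,\dots,H$, the following draws are made with independent randomness:
$$z_h\sim O_h(\cdot|u_h),\quad a_h\sim\pi_b^{(h)}(\cdot|u_h),\quad r_h\sim R_h(\cdot|u_h,a_h),\quad u_{h+1}\sim T_h(\cdot|u_h,a_h).$$
A preliminary observation $z_0$ is independent of the rest of the trajectory given $u_1$. None of these distributions is known.

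Write $y_h=(z_h,a_h,r_h)$. The *history* is $x_h=(z_0,y_{1:h-1})$. The *future* is $f_h=y_{h:h+w}$, where $w\ge0$ is a window length and indices above $H$ are dropped. The choice $w=H$ is allowed.

Let $P^b$ denote the law of the logged process. Capital letters vectorize probabilities. For example, $P^b(Z_h,a|U_h)$ is the matrix with entries $P^b(z_h=z,a_h=a\mid u_h=u)$. The symbol $\|\cdot\|$ is the $\ell_1$ norm of a vector or function, and the induced norm of a matrix. A superscript $+$ denotes the pseudoinverse.

**Policies.** The evaluation policy $\pi_e(a_h|y_{1:h-1},z_h)$ is arbitrary. We can sample its action at any history. Put $\Pi_e(y)=\prod_h\pi_e(a_h|y_{1:h-1},z_h)$.

**Predictors.** A predictor $Q$ gives a conditional distribution for each of $z_h,a_h,r_h$ given everything before it. We can sample from these distributions and evaluate their probabilities. The predictor is fixed independently of the data we use. Its excess log-loss at step $h$ is
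$$L_h=\mathbb E^b\log\frac{P^b(y_h|x_h)}{Q(y_h|x_h)},$$
and $L$ is a known upper bound on $\sum_hL_h$.

**Problem.** From independent logged trajectories, we must estimate $v=\mathbb E_{\pi_e}[g(y_{1:H})]$. Here $g$ is a known function into $[0,1]$, such as the normalized return. A call to $Q$, $\pi_e$ or $g$, or a comparison of two observations, counts as one step. Arithmetic and matrix factorizations are treated as exact.

### 3.1 Multi-Step Proxies

Nair and Jiang (2021) assume that certain moment matrices have rank $d$. Finite-sample bounds need quantitative versions of these conditions, which we express through one parameter $\alpha\le1/2$. Let $b_h(x)=P^b(U_h|x_h=x)$.

**Assumption 1.** For every $h$, the matrix $\Sigma_h=\mathbb E^b[b_h(x_h)b_h(x_h)^\top]$ satisfies $\Sigma_h\succeq\alpha I$, and $\pi_b^{(h)}(a|u)\ge\alpha$ for all $a,u$. Also $|\mathcal R|\le1/\alpha$.

It follows that $d\le1/\alpha$, that $|\mathcal A|\le1/\alpha$, and that every hidden state has probability at least $\alpha$.

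Call a matrix $G$ with $d$ columns *$\beta$-revealing* if $\|Gc\|\ge\beta\|c\|$ for all $c\in\mathbb R^d$. Call it *$\beta$-separating* if this holds for all $c$ of the form $e_u-e_{u'}$.

**Assumption 2.** At each step $h$, one of the following holds.

- **(a)** $O_h$ is $\alpha$-revealing.
- **(b)** For some action $a$, the matrix $P^b((Z_h,Y_{h+1:h+w}),a|U_h)$ is $\alpha$-revealing and $R_h(\cdot|\cdot,a)$ is $\alpha$-separating.
- **(c)** The matrix of conditional laws of $(a_h,r_h,y_{h+1:h+w})$ given $u_h$ is $\alpha$-revealing and $O_h$ is $\alpha$-separating.

Case (a) corresponds to Theorems 2 and 3 of Nair and Jiang, and case (b) to their Theorem 4. Every model covered by those theorems satisfies our two assumptions with $w=H$ and some $\alpha>0$. Case (c) exchanges the roles of reward and observation, which helps when rewards are sparse. The algorithm is told $\alpha$, $d$, $w$, the case that holds at each step, and the action in case (b).

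## 4 Evaluation by Prediction

We ask the predictor to be moderately accurate over each window.

**Assumption 3.** $L_h+\dots+L_{h+w}\le\alpha^{21}$ for every $h$.

This threshold does not involve $H$, $|\mathcal Z|$ or the desired accuracy. We have not optimized its exponent.

Throughout, $\kappa$ denotes a quantity of the form $(\alpha^{-1}\log 3H)^{C}$. The constant $C$ is absolute and may change from line to line.

**Theorem 1.** *Under Assumptions 1–3, for all $\varepsilon,\delta\in(0,1/2)$, there is an algorithm that uses*
$$n=\kappa\,H^2\varepsilon^{-2}\log(1/\delta)$$
*trajectories and returns $\hat v$ with $|\hat v-v|\le\varepsilon$ with probability at least $1-\delta$.*

1. *Its running time is at most $(H/\alpha)^{O(\kappa\sqrt{HL}+\log(\kappa/\varepsilon))}\log(1/\delta)$.*
2. *There is an absolute constant $C$ such that, for each fixed $\gamma\in(0,1]$, if $L\le\alpha^CH^{-1-\gamma}$, then its running time is $\mathrm{poly}(H,1/\alpha,1/\varepsilon)\log(1/\delta)$.*

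When the predictor must itself be learned, its complexity is a one-time cost that does not multiply $\varepsilon^{-2}$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and a finite class $\mathcal Q$ contains a predictor of total excess loss at most $\alpha^{21}/40$. Then*
$$O(\alpha^{-21}\log|\mathcal Q|)+\kappa H^2\varepsilon^{-2}$$
*trajectories suffice to estimate $v$ within $\varepsilon$ with probability $0.9$. In particular, with no predictor or class supplied, $\mathrm{poly}(H,|\mathcal Z|,1/\alpha)+\kappa H^2\varepsilon^{-2}$ trajectories suffice.*

The corollary concerns samples only. It shows that the rank conditions of Nair and Jiang, with futures of full length, permit polynomial sample complexity.

The rest of this section and Section 5 describe the algorithm. Appendix A contains the proofs.

### 4.1 Short Codes for Long Proxies

Take $m$ logged prefixes $X^1,\dots,X^m$ as *anchors*. Let $q(y|x)$ be the predicted probability of a continuation $y$. We encode $y$ by guessing which anchor produced it, that is, by drawing an index from
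$$\Phi(i|y)=\frac{q(y|X^i)}{\sum_{j=1}^m q(y|X^j)}.\tag{1}$$
If the denominator vanishes, the index is uniform. This short code keeps the information about the hidden state.

**Lemma 1.** *Let $X$ be a random variable and $b(X)$ a probability vector on $\mathcal U$ with $\mathbb E[bb^\top]\succeq\alpha I$. Let the columns of $G$ and the vectors $q(\cdot|x)$ be nonnegative with mass at most one, and suppose that $\mathbb E\|q(\cdot|X)-Gb(X)\|\le\alpha^{10}$. Draw $m=\kappa$ independent anchors. With probability at least $1-1/(100H)$, for all $c\in\mathbb R^d$,*
$$\|Gc\|\ge\alpha\|c\|\quad\Longrightarrow\quad\|\Phi Gc\|\ge\alpha^7\|c\|.$$

We attach the following codes to each logged trajectory, using fresh randomness for each.

| Code | Used in | Prefix | Continuation | Kernel $q$ |
|---|---|---|---|---|
| $j_h$ | all cases | $x_h$ | $f_h$ | conditional law under $Q$ |
| $s_h$ | (a), (c) | $x_h$ | $z_h$ | conditional law under $Q$ |
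| $j'_h$ | (b), when $a_h=a$ | $x_h$ | $(z_h,y_{h+1:h+w})$ | $\sum_rQ(z_h,a,r,y_{h+1:h+w}\mid x_h)$ |
| $j'_h$ | (c) | $(x_h,z_h)$ | $(a_h,r_h,y_{h+1:h+w})$ | conditional law under $Q$ |

The history also needs a code, although $Q$ only predicts forward. We let the predictor imagine a future $\tilde f_h\sim Q(\cdot|x_h)$ and encode it in the same way as $f_h$. The result is $i_h$. It is a randomized function of the history alone, so it is a valid past proxy however inaccurate $Q$ may be.

From now on, all probabilities are conditional on the anchors.

**Lemma 2.** *With probability at least $0.97$ over the anchors, Lemma 1 holds for every code in the table and every $h$. In that event, $F_h=P^b(J_h|U_h)$ is $\alpha^7$-revealing and $P_h=P^b(I_h,U_h)$ is $\alpha^{10}$-revealing.*

### 4.2 The Spectral Step

Let $W_h(a,r)$ be the matrix with $(u',u)$ entry $R_h(r|u,a)T_h(u'|u,a)$. Put $F_{H+1}=\mathbf 1^\top$ and $\mu=P^b(J_1)$. For a function $p$ on $[m]\times\mathcal Z$, define
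$$M_h(i,a,r)=F_{h+1}W_h(a,r)\,\mathrm{diag}(P_h^+e_i)\,F_h^+,\qquad B_h[p](z,a,r)=\sum_ip(i,z)M_h(i,a,r).$$
These operators give a multilinear form
$$V(p_1,\dots,p_H)=\sum_{y}g(y)\,\Pi_e(y)\,B_H[p_H](y_H)\cdots B_1[p_1](y_1)\,\mu.\tag{2}$$

Let $o_h$ be the logged law of $(i_h,z_h)$. Then $o_h(\cdot,z)=P_hO_h(z|\cdot)$, so
$$B_h[o_h](z,a,r)=F_{h+1}W_h(a,r)\,\mathrm{diag}(O_h(z|\cdot))\,F_h^+.\tag{3}$$
Since $F_h^+F_h=I$, the product in (2) telescopes, and
$$v=V(o_1,\dots,o_H).$$

The matrices $M_h$ are small, and they can be estimated from the codes. The laws $o_h$ are large. We approximate them with the predictor, using $n_1$ new trajectories indexed by $\ell$:
$$\tilde o_h(i,z)=\frac1{n_1}\sum_{\ell}\mathbf 1\{i_h^\ell=i\}\,Q(z|x_h^\ell).$$

**Lemma 3.** *Suppose the event of Lemma 2 holds and $n_1\ge\kappa$. In polynomial time we can compute matrices $\hat M_h$ and a probability vector $\hat\mu$ such that, with probability at least $0.95$, all their entries are within $\kappa/\sqrt{n_1}$ of those of $M_h$ and $\mu$, and*
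$$\sum_h\|\tilde o_h-o_h\|\le\sqrt{2HL}+\kappa H/\sqrt{n_1}.$$

Write $\hat B_h$ and $\hat V$ for the objects built from $\hat M_h$ and $\hat\mu$. Fix a number $K=\kappa$ that is at least $2$, $|\mathcal R|$, every $\|F_h^+\|$, and every $1+\sum_{a,r}\|M_h(i,a,r)\|$. With $n_1=\kappa H^2/\varepsilon^2$, Lemma 3 gives
$$\max_{h,i}\sum_{a,r}\|(\hat M_h-M_h)(i,a,r)\|\le\frac{\varepsilon}{K^2H},\qquad\|\hat\mu-\mu\|\le\frac\varepsilon K,\qquad K^2\sum_h\|\tilde o_h-o_h\|\le D,\tag{4}$$
where $D=K^2\sqrt{2HL}+\varepsilon/K$.

## 5 Removing the Predictor's Bias

The plug-in estimate $\hat V(\tilde o)$ inherits the predictor's error. To avoid this, take $H$ further independent batches of $n_2$ trajectories, and let $\hat o_h$ be the empirical law of $(i_h,z_h)$ in batch $h$.

When $\mathcal Z$ is large, $\hat o_h$ is far from $o_h$ in $\ell_1$. We will see that $\hat V(\hat o)$ is nevertheless close to $v$. Its accuracy comes from cancellation among exponentially many signed terms, so it is expensive to compute. We therefore interpolate between the two estimates.

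### 5.1 A Truncated Series

Define the polynomial
$$\Psi(t)=\hat V\big(\tilde o+t(\hat o-\tilde o)\big)=\sum_{j\ge0}\Psi_jt^j.$$
The coefficient $\Psi_j$ corrects the predictor at exactly $j$ time steps. A few coefficients suffice.

**Lemma 4.** *Suppose (4) holds. Let $n_2=\lceil4K^6H/\varepsilon^2\rceil$, let $2\le\rho\le K/\varepsilon$, and let*
$$k=\left\lceil\frac{2\rho D+\log(K/\varepsilon)}{\log\rho}\right\rceil.\tag{5}$$
*Then $\Psi_0+\dots+\Psi_k$ estimates $v$ with root mean square error at most $13\varepsilon$.*

### 5.2 Signed Particles

Each coefficient is still a sum over all trajectories. To compute it, put
$$C_h^0=\hat B_h[\tilde o_h],\qquad C_h^1=\hat B_h[\hat o_h-\tilde o_h],\qquad\nu_h(z)=\tfrac12\sum_i(\tilde o_h+\hat o_h)(i,z).$$
We can sample from $\nu_h$, and we can evaluate all three objects at any given $z$ in polynomial time.

A *particle* carries a partial trajectory, a counter, and a vector $\xi$ with $\|\xi\|=1$. The root particle has an empty trajectory, counter $0$ and vector $\hat\mu$. At step $h$, each particle independently does the following.

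1. Draw $z\sim\nu_h$. Draw $a$ from $\pi_e$ given the particle's trajectory and $z$. Draw $r\in\mathcal R$ and $\sigma\in\{0,1\}$ uniformly.
2. Append $(z,a,r)$ to the trajectory and add $\sigma$ to the counter. Die if the counter exceeds $k$.
3. Compute $\xi'=2|\mathcal R|\,C_h^\sigma(z,a,r)\,\xi/\nu_h(z)$. Round $\|\xi'\|$ randomly to a neighboring integer, preserving its mean. Split into that many children, each with vector $\xi'/\|\xi'\|$.

After step $H$, each vector is a scalar $\pm1$. The output is the sum of $g(y)\xi$ over the surviving particles.

**Lemma 5.** *Suppose (4) holds and $k$ is given by (5). Conditional on the data, the output has mean $\Psi_0+\dots+\Psi_k$. Its second moment and the expected total number of particles are at most $(KH)^{O(k)}$.*

Averaging independent roots gives Theorem 1. The first time bound uses $\rho=2$, and the second takes $\rho$ to be a small power of $H/\alpha$, capped at $K/\varepsilon$.

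## 6 Lower Bounds

The exponent $\sqrt{HL}$ cannot be improved, however much data is available.

**Theorem 2.** *There are absolute constants $\alpha,c,C>0$ with the following property. For all $H$, $n$ and $C/H\le L\le cH$, there is a family of POMDPs with two hidden states and two actions, and a common predictor of total excess loss at most $L$, that satisfy Assumptions 1, 2(a) and 3 with $w=0$. Suppose an algorithm uses $n$ trajectories and is $1/6$-accurate with probability $3/4$ for every member of the family and every evaluation policy. Then it makes at least $c\exp(c\sqrt{HL})$ calls to the evaluation policy in the worst case.*

In this family the evaluation policy can hold the system in one hidden state. In the logs, the behavior policy's actions cancel all evidence in favor of that state. The observations it emits therefore cannot be isolated from the data.

Assumption 3 is also necessary, up to its exponent.

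**Proposition 1.** *For every $\alpha\le1/4$ and $n$, there is a family with $H=1$ that satisfies Assumptions 1 and 2(a) and has a common predictor of excess loss at most $4\alpha$. No estimator that uses $n$ trajectories is $1/10$-accurate on the whole family with probability $3/4$.*

Both results use large observation spaces. For tabular models, Corollary 1 shows that samples are not the obstacle, and one might hope for an efficient spectral method with no predictor.

We rule this out in the statistical query model (Kearns, 1998), which captures methods based on estimated moments. A *statistical query* with tolerance $\tau$ names a function of the trajectory into $[-1,1]$ and receives some number within $\tau$ of its logged mean.

**Theorem 3.** *For every multiple $H\ge8$ of four, there is a family of POMDPs satisfying Assumptions 1 and 2 with $w=H$, a fixed evaluation policy, and an accuracy $\varepsilon$, such that $|\mathcal U|,|\mathcal Z|,|\mathcal A|,1/\alpha$ and $1/\varepsilon$ are all $2^{O(H^2)}$. Any algorithm that accesses the model only through $q$ statistical queries of tolerance $\tau$, and is $\varepsilon$-accurate with probability $3/4$, has*
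$$q/\tau^2\ge2^{H^3/4-O(H)}.$$

This bound is superpolynomial in all the parameters. The construction hides parities in the dynamics, as do Mossel and Roch (2005). The extra difficulty is that Assumption 2 forces every step to leak information separating every pair of states. Appendix B contains the proofs for this section.

## 7 Conclusion and Future Work

Under quantitative versions of the rank conditions that identify the value, OPE in a confounded POMDP reduces to next-token prediction on the logs. A misspecified predictor suffices for estimation at the parametric rate. Its error is paid for in computation, and the exponent $\sqrt{HL}$ is the right one up to polylogarithmic factors.

Several questions remain. Our powers of $1/\alpha$ are large, and we have not tested the estimator empirically. We do not know whether $H^2$ is the optimal dependence of the sample size on the horizon. Finally, $1/\alpha$ is at least the number of hidden states, so very large hidden state spaces will need further structure.

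## A OPE via Next-Token Prediction

### A.1 Proof of Lemma 1

Write $b_i=b(X^i)$, $q_i=q(\cdot|X^i)$ and $\bar q=\frac1m\sum_iq_i$. Apply Hoeffding's inequality to the entries of $b_ib_i^\top$ and to the errors $\|q_i-Gb_i\|\in[0,2]$. With the stated probability,
$$\hat\Sigma:=\frac1m\sum_ib_ib_i^\top\succeq\frac\alpha2I,\qquad\frac1m\sum_i\|q_i-Gb_i\|\le\alpha^9.$$

Let $\|c\|=1$ and $\|Gc\|\ge\alpha$. The weights $\beta_i=b_i^\top\hat\Sigma^{-1}c$ satisfy $|\beta_i|\le2/\alpha$ and $\frac1m\sum_i\beta_ib_i=c$. Hence $\nu=\frac1m\sum_i\beta_iq_i$ satisfies
$$\|\nu-Gc\|\le2\alpha^8,\qquad\|\nu\|\ge\alpha/2.$$

The function $t(y)=\sum_i\beta_i\Phi(i|y)$ is bounded by $2/\alpha$, and it equals $\nu(y)/\bar q(y)$ wherever $\bar q(y)>0$. Elsewhere $\nu$ vanishes. By Cauchy–Schwarz,
$$\langle t,\nu\rangle=\sum_{y:\,\bar q(y)>0}\frac{\nu(y)^2}{\bar q(y)}\ge\|\nu\|^2\ge\frac{\alpha^2}4.$$
Therefore
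$$\frac2\alpha\|\Phi Gc\|\ge\langle t,Gc\rangle\ge\frac{\alpha^2}4-4\alpha^7\ge\frac{\alpha^2}8,$$
and $\|\Phi Gc\|\ge\alpha^3/16\ge\alpha^7$. ∎

### A.2 Proof of Lemma 2

For each row of the table, let $G$ be the law of the continuation given $u_h$. In case (b), take this law jointly with the event $a_h=a$. The prefix is independent of these variables given $u_h$, so the true kernel is $Gb(X)$, where $b(X)$ is the posterior of $u_h$.

The chain rule for relative entropy and Pinsker's inequality bound the expected $\ell_1$ error of $q$ by $\sqrt{2\alpha^{21}}\le\alpha^{10}$. In case (b) we also use that summing or deleting coordinates does not increase $\ell_1$ distance.

The condition on $\mathbb E[bb^\top]$ holds for the prefix $x_h$ by Assumption 1, and for $(x_h,z_h)$ by Jensen's inequality. So Lemma 1 applies. It is used at most $3H$ times, which gives the stated probability.

Now let $G$ be the law of $f_h$ given $u_h$. In each case of Assumption 2, the revealing matrix is obtained from $G$ by summing or deleting rows. Thus $G$ is $\alpha$-revealing, and $F_h=\Phi G$ is $\alpha^7$-revealing.

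Finally, $P_h=\mathbb E[\Phi Q(\cdot|x_h)\,b_h^\top]$ and $F_h\Sigma_h=\mathbb E[\Phi Gb_h\,b_h^\top]$. It follows that
$$\|(P_h-F_h\Sigma_h)c\|\le\alpha^{10}\|c\|.$$
Also $\|\Sigma_hc\|\ge\alpha d^{-1/2}\|c\|\ge\alpha^2\|c\|$. Hence $\|P_hc\|\ge(\alpha^9-\alpha^{10})\|c\|\ge\alpha^{10}\|c\|$. ∎

### A.3 Proof of Lemma 3

We use two standard facts in the spectral norm (Stewart and Sun, 1990).

- **(Wedin.)** Suppose $N$ has rank $d$ and $\|\hat N-N\|_2\le\zeta\le\sigma_d(N)/4$. Then the pseudoinverse of the rank-$d$ truncation of $\hat N$ is within $O(\zeta/\sigma_d(N)^2)$ of $N^+$.
- **(Bauer–Fike, with continuity of eigenvalues.)** Suppose $S$ diagonalizes the $m\times m$ matrix $X$. Then the eigenvalues of $\hat X$ can be matched one to one with those of $X$, with error at most $2m\|S\|_2\|S^{-1}\|_2\|\hat X-X\|_2$.

We need at most $\kappa H$ joint probabilities of codes, actions and rewards. By Hoeffding's inequality, with probability $0.98$ all their empirical frequencies are accurate to $\zeta=\kappa/\sqrt{n_1}$. We let $\hat\mu$ be the empirical law of $j_1$.

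An $m\times d$ matrix that is $\beta$-revealing has $\sigma_d\ge\beta/\sqrt m$. So every matrix inverted below has rank $d$, norm at most $\kappa$, and $\sigma_d\ge1/\kappa$. Substituting estimates and truncated pseudoinverses into any of the formulas below therefore causes an error of at most $\kappa\zeta$.

We drop the index $h$, write $D_a=\mathrm{diag}(\pi_b(a|\cdot))$, and regard $j_{H+1}$ as a constant.

**Case (a).** The matrix $O'=P^b(S|U)$ is $\alpha^7$-revealing. Conditional independence given $u_h$ yields
$$P^b(J,I)=FP^\top,\qquad P^b(S,I)=O'P^\top,\qquad P^b(S,a,I)=O'D_aP^\top,$$
$$P^b(J_{h+1},r,s,a,I)=F_{h+1}W(a,r)\,\mathrm{diag}(O'(s|\cdot))\,D_aP^\top.$$
Consequently
$$P^b(J_{h+1},r,s,a,I)\,P^b(S,a,I)^+\,P^b(S,I)\,P^b(J,I)^+=F_{h+1}W(a,r)\,\mathrm{diag}(O'(s|\cdot))\,F^+.$$
The vector $c=P^b(I,S)^+e_i$ satisfies $O'^\top c=P^+e_i$. Summing the last display over $s$ with weights $c_s$ gives $M(i,a,r)$.

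**Cases (b) and (c).** In case (b), let $N_s=P^b(I,r_h=s,a,J')$ and $C=R(\cdot|\cdot,a)$. In case (c), let $N_s=P^b(I,s_h=s,J')$ and $C=P^b(S|U)$. In both cases
$$N_s=P\,\mathrm{diag}(C(s|\cdot))\,F'^\top,$$
where $F'$ is $\alpha^7$-revealing and $C$ is column-stochastic and $\alpha^7$-separating.

Draw a standard Gaussian vector $\theta$ and form
$$X=\Big(\sum_s\theta_sN_s\Big)\Big(\sum_sN_s\Big)^+=P\,\mathrm{diag}(\lambda)\,P^+,\qquad\lambda=C^\top\theta.$$
The columns of $P$, together with an orthonormal basis of their orthogonal complement, diagonalize $X$ with condition number at most $\kappa$. The eigenvalues are $\lambda_1,\dots,\lambda_d$ and zeros.

Each $\lambda_u$, and each difference $\lambda_u-\lambda_{u'}$, is Gaussian with standard deviation at least $1/\kappa$. So there is a known $\eta=1/\kappa$ for which the following holds with probability at least $1/2$: $\|\theta\|_2\le1/\eta$, and the numbers $0,\lambda_1,\dots,\lambda_d$ are pairwise at least $\eta$ apart.

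Accept $\theta$ if $\|\theta\|_2\le1/\eta$ and the empirical matrix $\hat X$ has $d$ eigenvalues that are at least $\eta/2$ from each other and from zero. For $n_1\ge\kappa$, the matching error is below $\eta/16$. Hence $O(\log3H)$ trials per step produce an accepted $\theta$ at every step, with probability $0.99$.

For an accepted $\theta$, these $d$ eigenvalues must be matched to the $\lambda_u$. The $\lambda_u$ are therefore at least $\eta/4$ from each other and from zero. The $d$ eigenvalues are real, since otherwise their complex conjugates would be further eigenvalues nearby.

A unit eigenvector $e$ for the partner of $\lambda_u$ satisfies $\|(X-\lambda_uI)e\|_2\le\kappa\zeta$. Expanding $e$ in the eigenbasis of $X$ shows that it is within $\kappa\zeta$ of a multiple of column $u$ of $P$. That column is nonnegative, so dividing $e$ by the sum of its entries recovers $P^b(I|u)$ within $\kappa\zeta$.

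We thus know $\bar P=P^b(I|U)$ up to a relabeling of the states. The remaining factors follow from
$$P=\bar P\,\mathrm{diag}(\bar P^+P^b(I)),\qquad F=P^b(J,I)(P^\top)^+,\qquad\pi_b(a|\cdot)=P^+P^b(I,a),$$
$$F_{h+1}W(a,r)=P^b(J_{h+1},r,a,I)\,(P^\top)^+D_a^{-1},$$
which hold for every action $a$. They determine $M(i,a,r)$, which does not depend on the labeling.

**The bound on $\tilde o_h$.** Replace $Q(z|x_h^\ell)$ by $P^b(z|x_h^\ell)$ in the definition of $\tilde o_h$. The $\ell_1$ change is at most an average of independent variables in $[0,2]$, whose mean is at most $\sqrt{2L_h}$ by Pinsker's inequality.

The resulting function is $\check P_hO_h^\top$, where $\check P_h=\frac1{n_1}\sum_\ell e_{i_h^\ell}b_h(x_h^\ell)^\top$ has mean $P_h$. Also $o_h=P_hO_h^\top$. By Hoeffding's inequality, with probability $0.98$, for all $h$,
$$\|\tilde o_h-o_h\|\le\sqrt{2L_h}+\kappa/\sqrt{n_1}.$$
Summing over $h$ and applying Cauchy–Schwarz completes the proof. ∎

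### A.4 Stability

For a family of matrices $E=(E(y))$ indexed by $y=(z,a,r)$, put $|E|=\sum_y\|E(y)\|$. Define the *mass* of a sequence of families $E_s,\dots,E_t$ as
$$\sup_{y_{1:s-1}}\ \sup_{\|\xi\|=1}\ \sum_{y_{s:t}}\ \prod_{h=s}^t\pi_e(a_h|y_{1:h-1},z_h)\ \big\|E_t(y_t)\cdots E_s(y_s)\,\xi\big\|.$$
Complex entries are allowed. Mass is submultiplicative under concatenation, as one sees by summing over the later block first. A single family $E$ has mass at most $|E|$.

A consecutive run of the true families $B_h[o_h]$ has mass at most $K$, whatever its length. Indeed, by (3), its product consists of $F_s^+$, then nonnegative hidden-state kernels, then the stochastic matrix $F_{t+1}$. Starting from one hidden state, the weighted sum of the norms is a total probability and equals one. So the mass is at most $\|F_s^+\|\le K$.

If the true families are replaced by arbitrary families $E_h$ at the steps in a set $S$, at most $|S|+1$ true runs remain. The mass is then at most
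$$K\prod_{h\in S}\big(K|E_h|\big).\tag{6}$$

Assume (4). Then $|\hat B_h[p]|\le K\|p\|$, and
$$|\hat B_h[p]-B_h[o_h]|\le K\|p-o_h\|+\frac{\varepsilon}{K^2H}.$$
Fix an interval of steps, functions $p_h$ on it, and a subset $S$ of it. For each $h\notin S$, write $\hat B_h[p_h]$ as the true family plus a difference. Expand the product and apply (6) to each term. Since $e^{\varepsilon/K}\le3$,
$$\text{mass of }\big(\hat B_h[p_h]\big)_h\ \le\ 3K\prod_{h\in S}\big(K^2\|p_h\|\big)\ \exp\Big(K^2\sum_{h\notin S}\|p_h-o_h\|\Big).\tag{7}$$
On the full interval, the right side also bounds $|\hat V(p)|$, because $0\le g\le1$ and $\|\hat\mu\|=1$.

### A.5 Proof of Lemma 4

**Error from the spectral step.** Expand $\hat B_h[o_h]$ around $B_h[o_h]$ and use (4) and (6). This gives
$$|\hat V(o)-v|\le K(e^{\varepsilon/K}-1)+K\|\hat\mu-\mu\|\le3\varepsilon.$$

**Sampling error.** For complex $t$, let $p_h(t)=o_h+(1-t)(\tilde o_h-o_h)$. Then
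$$\tilde o_h+t(\hat o_h-\tilde o_h)=p_h(t)+t(\hat o_h-o_h).$$
By multilinearity,
$$\Psi(t)=\sum_{S\subseteq[H]}t^{|S|}\,\hat V\big((\hat o_h-o_h)_{h\in S},\ (p_h(t))_{h\notin S}\big).$$

Each $\hat o_h-o_h$ is an average of $n_2$ independent centered functions of norm at most $2$, and the batches are independent. So the term indexed by $S$ is $t^{|S|}$ times an average of $n_2^{|S|}$ summands. By (7), each summand has modulus at most $3K(2K^2)^{|S|}e^{|1-t|D}$.

Any two different summands, for the same or different $S$, are orthogonal in $L^2$. This is because some centered sample appears in exactly one of them. Hence
$$\mathbb E|\Psi(t)|^2\le9K^2e^{2|1-t|D}\Big(1+\frac{4K^4|t|^2}{n_2}\Big)^H.\tag{8}$$

At $t=1$, the term with $S=\emptyset$ is $\hat V(o)$. Since $4K^4H/n_2\le\varepsilon^2/K^2$, omitting that term gives
$$\mathbb E|\Psi(1)-\hat V(o)|^2\le9K^2\big(e^{\varepsilon^2/K^2}-1\big)\le18\varepsilon^2.$$

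**Truncation error.** On the circle $|t|=\rho$ we have $|1-t|\le2\rho$ and $4K^4H\rho^2/n_2\le1$. By (8), the root mean square of $\Psi(t)$ is at most $5Ke^{2\rho D}$ there.

Cauchy's integral formula and Minkowski's inequality bound the root mean square of $\Psi_j$ by $5Ke^{2\rho D}\rho^{-j}$. Since $\rho\ge2$, the tail $\sum_{j>k}\Psi_j$ has root mean square at most
$$5Ke^{2\rho D}\rho^{-k}\le5\varepsilon.$$

The three errors add up to less than $13\varepsilon$. ∎

### A.6 Proof of Lemma 5

Consider a particle with vector $\xi$ just before step $s$. Fix an extension $(y_{s:t},\sigma_{s:t})$ that keeps its counter at most $k$, and let
$$\xi^*=C_t^{\sigma_t}(y_t)\cdots C_s^{\sigma_s}(y_s)\,\xi.$$
Every descendant with this extension carries the vector $\xi^*/\|\xi^*\|$. The expected number of such descendants is
$$\prod_{h=s}^t\pi_e(a_h|y_{1:h-1},z_h)\,\|\xi^*\|.\tag{9}$$

Both facts follow by induction on $t$. At each step, the choice $(z,a,r,\sigma)$ has probability $\nu_h(z)\pi_e(a|\cdot)/(2|\mathcal R|)$, and step 3 cancels every factor except $\pi_e$. Observations with $\nu_h(z)=0$ have $C_h^\sigma(z,a,r)=0$, so they contribute nothing.

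Applying (9) to the root shows that the output has mean
$$\sum_{\sigma:\,\sum_h\sigma_h\le k}\ \sum_yg(y)\,\Pi_e(y)\,C_H^{\sigma_H}(y_H)\cdots C_1^{\sigma_1}(y_1)\,\hat\mu=\Psi_0+\dots+\Psi_k.$$

There are at most $(H+1)^k$ admissible patterns $\sigma$. Apply (7) with $S=\{h:\sigma_h=1\}$. Together with (9), this shows that the expected number of descendants of any particle, at any one later step, is at most
$$\Lambda=3K\big(2K^2(H+1)\big)^ke^D.$$
By (5) we have $k\ge D$, so $\Lambda=(KH)^{O(k)}$. The expected total number of particles is at most $(H+1)\Lambda$.

Since $\|C_h^\sigma(z,a,r)\|\le2K\nu_h(z)$, a particle has at most $4K^2+1\le5K^2$ children. Let $N$ be the number of final survivors, so that the output has modulus at most $N$. Count ordered pairs of distinct survivors by their last common ancestor. Different children evolve independently, so
$$\mathbb EN^2\le\Lambda+H\Lambda\,(5K^2)^2\Lambda^2=(KH)^{O(k)}.$$
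∎

### A.7 Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Use separate trajectories for the anchors, for Lemma 3, and for the $H$ batches. Their number is $m+n_1+Hn_2\le\kappa H^2/\varepsilon^2$. By Lemmas 2 and 3, (4) holds with probability at least $0.92$.

Average $(KH)^{O(k)}/\varepsilon^2$ independent roots. By Lemmas 4 and 5, the average has root mean square error at most $14\varepsilon$ given (4). It is therefore within $100\varepsilon$ of $v$, except with probability $0.02$.

Stop and return $0$ if an operation is undefined, or if the work exceeds $100$ times the expected bound from Lemma 5. The total failure probability stays below $1/4$. Now replace $\varepsilon$ by $\varepsilon/100$ and take the median of $O(\log(1/\delta))$ independent repetitions.

Since $KH=(H/\alpha)^{O(1)}$, the running time is
$$\mathrm{poly}(H,1/\alpha,1/\varepsilon)\,(H/\alpha)^{O(k)}\log(1/\delta).$$

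For the first claim, take $\rho=2$. Then $k=O(\kappa\sqrt{HL}+\log(\kappa/\varepsilon))$.

For the second, take $\rho=\min\{K/\varepsilon,\ 2(H/\alpha)^{\gamma/4}\}$. If $L\le\alpha^CH^{-1-\gamma}$ with $C$ large enough, then
$$\rho D\le1+2(H/\alpha)^{\gamma/4}K^2\sqrt{2HL}=O_\gamma(1).$$
If $\rho=K/\varepsilon$, then (5) gives $k=O_\gamma(1)$. Otherwise it gives $(H/\alpha)^k\le(H/\alpha)^{O_\gamma(1)}(K/\varepsilon)^{4/\gamma}$. The time is polynomial in both cases. ∎

**Corollary 1.** We use the progressive mixture (see Yang and Barron, 1999). Put the uniform prior on $\mathcal Q$, and let $Q$ be the average of the Bayes predictive laws after $0,\dots,n_0-1$ trajectories.

The cumulative log-loss of the Bayes predictor exceeds that of any member of $\mathcal Q$ by at most $\log|\mathcal Q|$. By convexity, the expected total excess loss of $Q$ is at most $\alpha^{21}/40+\log|\mathcal Q|/n_0$. For $n_0\ge40\alpha^{-21}\log|\mathcal Q|$, Markov's inequality bounds this loss by $\alpha^{21}$ with probability $0.95$. Apply Theorem 1 to fresh data with $\delta=0.05$.

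For the last claim, round each probability vector $p$ of the model, on $s$ outcomes, to the probability vector $\hat p$ proportional to $\lceil sp/\eta\rceil$. Then $p\le(1+\eta)\hat p$, so the rounded model has total excess loss $O(H\eta)$. Take $\eta$ to be a small multiple of $\alpha^{21}/H$, and let $\mathcal Q$ consist of all rounded models. Then $\log|\mathcal Q|=\mathrm{poly}(H,|\mathcal Z|,1/\alpha)$. ∎

## B Lower Bounds

### B.1 Proof of Theorem 2

**Construction.** Let $\theta=\sqrt{L/(1728H)}$ and $N=4Hn^2$. The constants in the theorem are chosen so that $\theta\le1/48$ and $\theta H\ge16$.

The observations are a blank symbol and the *marked* symbols $(i,b)\in[N]\times\{\pm1\}$. The family is indexed by secret signs $\varsigma_h(i)$, which we draw uniformly. A marked symbol is *good* at step $h$ if $b=\varsigma_h(i)$.

- State 1 emits a uniform good symbol with probability $\theta$, and a blank otherwise.
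- State 2 emits a uniform marked symbol with probability $1/2$, and a blank otherwise.
- Action 0 keeps the state. Action 1 redraws it uniformly.
- The behavior policy has $\pi_b(0|1)=1/4$ and $\pi_b(0|2)=3/4$.
- The initial state is uniform. In state 1, $z_0$ is blank. In state 2, it is equally likely to be blank or one fixed other symbol.
- The only reward is $r_H=a_H$, and $g=r_H$.

Let $Q$ be the logged law of the variant in which the marked symbols emitted by state 1 are uniform over all marked symbols. It does not depend on the secrets.

**The assumptions.** Under both $P^b$ and $Q$, the posterior odds of state 1 start at no more than $2$, and action 1 resets them to $1$. A step with action 0 multiplies them by at most $2/3$ if the symbol is blank, and by at most $4\theta/3$ if it is marked.

Let $\beta$ and $\tilde\beta$ be the two posterior probabilities of state 1. Both are always at most $2/3$. They agree until a marked symbol appears, and from then until the next reset both are at most $3\theta$. So $|\beta-\tilde\beta|\le3\theta$.

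At every step, each of the events $\beta\ge1/2$ and $\beta\le1/16$ has probability bounded below by an absolute constant. This gives Assumption 1. The probabilities of a blank in the two states differ by a constant, which gives Assumption 2(a).

Let $p_u$ and $\tilde p_u$ be the laws of $(z_h,a_h)$ in state $u$ in the two models, so that $p_2=\tilde p_2$. Pointwise,
$$|p_1-\tilde p_1|\le6\theta p_2,\qquad|\tilde p_1-p_2|\le6p_2,\qquad Q(\cdot|x_h)\ge p_2/3.$$
Also
$$P^b(\cdot|x_h)-Q(\cdot|x_h)=\beta(p_1-\tilde p_1)+(\beta-\tilde\beta)(\tilde p_1-p_2),$$
and this is at most $24\theta p_2$ in absolute value. Bounding relative entropy by the $\chi^2$ divergence gives $L_h\le1728\theta^2=L/H$. So the total loss is at most $L$, and Assumption 3 holds when $c\le\alpha^{21}$.

**Two evaluation policies.** Let $\pi_0$ always take action 0. Its value is $0$.

Let $k=\lceil\theta H/2\rceil$. Call a sequence $z_{1:H}$ a *trigger* if it contains at least $k$ marked symbols and all of them are good. Let $\pi_1$ agree with $\pi_0$, except that it takes action 1 at step $H$ on a trigger.

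Under $\pi_1$, the state is 1 throughout with probability $1/2$. In that case a trigger occurs with probability at least $3/4$, by Chebyshev's inequality. So $\pi_1$ has value at least $3/8$, and a $1/6$-accurate algorithm distinguishes the two policies.

**Triggers are hard to find.** With probability at least $3/4$, no index $i$ occurs twice at the same step in the data. In that event, each logged sign $b$ is masked by its own secret sign. The logged signs then carry no information about the hidden states or about which logged symbols are good.

Cut the trajectories into *runs* after each occurrence of action 1. Given the data, the states of different runs are independent. Consider a run with $j$ marked symbols. Its prior odds of state 1 are at most $2$. Apart from a factor $\theta$ for each marked symbol, its last step multiplies the odds by at most $6$ and every other step by at most $2/3$. Its posterior odds of state 1 are therefore at most $12\theta^j$.

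In state 2, marked symbols are good independently with probability $1/2$. So, for $j\ge1$, any prescribed pattern of goodness on $j$ marked symbols of one run has posterior probability at most
$$12\theta^j+2^{-j}\le4^{-j}+2^{-j}\le(3/4)^j.$$

Now fix a candidate sequence. A marked symbol whose index was not logged at its step is good with probability $1/2$, independently of everything else. Each of the other marked symbols is good exactly when one particular logged symbol has a prescribed goodness. Multiplying over runs shows that the candidate is a trigger with posterior probability at most $(3/4)^k$.

Run the algorithm with $\pi_0$, and suppose it makes at most $q$ policy calls. These calls depend on the secrets only through the data. The execution with $\pi_1$ is identical unless one of them is a trigger. Success with probability $3/4$ in both cases requires
$$\tfrac12\le\tfrac14+q(3/4)^k.$$
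Hence $q\ge\frac14(4/3)^k$, and $k=\Omega(\sqrt{HL})$. ∎

### B.2 Proof of Proposition 1

Let $u\in\{\pm1\}$ be uniform and $\theta=\sqrt{2\alpha}$. Independently for $h=0,1$, let $z_h=(i,b)$, where $i\in[N]$ is uniform and $b\,\varsigma_h(i)=u$ with probability $(1+\theta)/2$. As before, the signs $\varsigma_h(i)$ are secret. Let $a\in\{0,1\}$, with $\pi_b(1|u)=1/2+u/4$.

The matrix $\Sigma_1$ has least eigenvalue $\theta^2/2=\alpha$, and $O_1$ is $\theta$-revealing. So Assumptions 1 and 2(a) hold.

In one model, $r=a\,\mathbf 1\{u=1\}$. In the other, $r$ is $a$ times an independent Bernoulli$(3/4)$ variable. The pair $(a,r)$ has the same law in both, but action 1 has value $1/2$ in the first and $3/4$ in the second.

Let $Q$ draw $z_1$ uniformly and $(a,r)$ independently from this common law. By data processing, its excess loss is at most the sum, over $h=0,1$, of the relative entropy of $z_h$ given $u$ from the uniform law. This sum is at most $2\theta^2=4\alpha$.

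Draw the secrets uniformly. Unless an index repeats, the data have the same law in the two models. A repeat has probability at most $n^2/N$. Taking $N=4n^2$ proves the claim. ∎

### B.3 Proof of Theorem 3

**Construction.** Let $p=3^H+2$ and $\ell=H^2$, and write $e(x)=\exp(2\pi\mathrm ix/p)$. The hidden state lies in $\mathbb Z_p$ and starts uniformly. The behavior policy is uniform on $\mathbb F_2^\ell$. The only reward is the first bit of $a_H$, and $g$ equals that reward.

Set $z_0=z_1=u_1$ and $z_H=u_H$. For $1<h<H$, let $z_h\in\mathbb Z_4$ have law
$$O_h(z|u)=\tfrac14\big(1+\mathrm{Re}(\mathrm i^ze(3^hu))\big).$$

A *node* is a pair $(h,\omega)$ with $1\le h<H$ and $\omega\in\mathbb Z_p\setminus\{0\}$. Give each node a uniform label $(\varsigma_{h,\omega},s_{h,\omega})\in\{\pm1\}\times\mathbb F_2^\ell$. The labels are independent, except that $\omega$ and $-\omega$ share a label. Define
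$$T_h(u'|u,a)=\frac1p\sum_{\omega\in\mathbb Z_p}\lambda_h(\omega,a)\,e(\omega(u'-u)),$$
where $\lambda_h(0,a)=1$ and $\lambda_h(\omega,a)=\varsigma_{h,\omega}(-1)^{s_{h,\omega}\cdot a}/p$ for $\omega\ne0$. For each action, this is a positive stochastic circulant matrix whose singular values are at least $1/p$.

**The assumptions.** Conditioning only on $u_1$ and the earlier actions, and applying Jensen's inequality, gives $\Sigma_h\succeq p^{-2H-1}I$.

Case (a) holds at steps $1$ and $H$. At every other step, the remaining actions together with $z_H$ are $p^{-H-1}$-revealing. Also $O_h$ is $(1/p)$-separating, because $3^h$ is invertible modulo $p$. So case (c) holds. Thus Assumptions 1 and 2 hold with $\alpha=2^{-O(H^2)}$.

**The value.** The evaluation policy plays the zero action before step $H$. It then takes a rewarded action with probability $(1+\mathrm{Re}\,e(z_H-z_1))/2$. The increments of the state are independent, so
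$$v=\frac12+\frac{1}{2p^{H-1}}\prod_{h<H}\varsigma_{h,1}.$$
Set $\varepsilon=p^{-H}$. An $\varepsilon$-accurate estimate then determines this product of signs.

**Paths.** Expand every transition in its Fourier series and sum out $u_2,\dots,u_{H-1}$. The density of $(z_{1:H},a_{1:H})$ relative to the uniform law becomes
$$\sum_{\omega_1,\dots,\omega_{H-1}}c_\omega(z)\prod_{h<H}\lambda_h(\omega_h,a_h).\tag{10}$$
Here $|c_\omega|\le1$, and $c_\omega$ does not depend on the labels. It vanishes unless $\omega_h-\omega_{h-1}=\epsilon_h3^h$ with $\epsilon_h\in\{0,\pm1\}$ for every $1<h<H$. Call such a sequence a *path*. There are at most $p^2$ paths.

Call a node $(h,\omega)$ *public* if $\omega$ has one of the forms
$$\sum_{h<t\le H/4}\epsilon_t3^t\qquad\text{or}\qquad\sum_{3H/4<t\le h}\epsilon_t3^t,\qquad\epsilon_t\in\{0,\pm1\}.$$
Call it *private* otherwise. All nodes with $H/4\le h\le3H/4$ are private.

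We claim that a path visits either no private node or at least $H/4$ of them. This is clear if $\omega_h\ne0$ throughout that middle range. Otherwise $\omega_{h_0}=0$ for some $h_0$ in the range, and then
$$\omega_h=-\sum_{h<t\le h_0}\epsilon_t3^t\quad(h<h_0),\qquad\omega_h=\sum_{h_0<t\le h}\epsilon_t3^t\quad(h>h_0).$$
These sums have absolute value below $p/2$, so their balanced ternary digits are determined by their residues. There are three possibilities.

- If $\epsilon_t=0$ for all $H/4<t\le3H/4$, every node visited is public.
- If $\epsilon_t\ne0$ for some $H/4<t\le h_0$, the path visits a private node at every $h\le H/4$.
- If $\epsilon_t\ne0$ for some $h_0<t\le3H/4$, it visits a private node at every $3H/4\le h<H$.

This proves the claim.

**Answering queries.** Consider the execution in which each query $\varphi$ is answered using only the paths in (10) that visit no private node. These answers are real, by the symmetry $\omega\mapsto-\omega$. The queries and the output of this execution are independent of the private labels. Since the node $(H/2,1)$ is private, the output is $\varepsilon$-accurate with probability at most $1/2$.

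The contribution of an omitted path to the mean of $\varphi$ is bounded in modulus by one Fourier coefficient of the function
$$a\mapsto\mathbb E_{z\text{ uniform}}[\varphi(z,a)\,c_\omega(z)],$$
which is bounded by one. The frequency of that coefficient contains at least $\ell H/4$ uniform private bits. By Parseval's identity, its mean square is at most $2^{-H^3/4}$.

Summing over paths and applying Markov's inequality, each answer is off by more than $\tau$ with probability at most $p^42^{-H^3/4}/\tau^2$.

Let the actual oracle give these answers whenever they are within tolerance, and the true mean otherwise. Success with probability $3/4$ then requires
$$q\,p^4\,2^{-H^3/4}/\tau^2\ge1/4.$$
Since $p=2^{O(H)}$, the theorem follows. ∎
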